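\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\linrel}{\textsc{LinREL}\xspace}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\tb}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{trace}

\title{Social Bandits, One Rating at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Short Proof of the LinREL Regret Bound}

\begin{document}

\maketitle

\begin{abstract}
A recommender whose users influence one another has to learn interests that
keep moving. Maniu, Ioannidis and Cautis showed that \linrel still has
$\tilde{\mathcal O}(\sqrt T)$ regret in this setting. We give a short,
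self-contained proof of their theorem, for the same confidence sets and radii
and under the hypotheses that their proof uses. Each rating changes the squared
estimation error by a convex combination of two scalar terms, so the confidence
bound follows from convexity of the exponential and Markov's inequality. The
weights in this combination also bound the regret. With $n$ users, the resulting
bounds are smaller than the original ones by a factor $\sqrt{8n/5}$.
\end{abstract}

\section{Introduction}

Recommender systems learn what users like from the ratings of the items they
suggest. When users belong to a social network, a rating reflects the interests
of a whole neighborhood, and all users have to be learned jointly. Maniu,
Ioannidis and Cautis~\cite{maniu} model this as a linear bandit that returns $n$
ratings per round. Their main result \cite[Thm.~1]{maniu} bounds the regret of
the optimistic algorithm \linrel, with high probability and for all horizons at
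once.

A proof of such a bound meets two challenges. The first, and the harder one, is
to show that the confidence sets contain the unknown profiles, although the
recommendations depend on past noise. This is normally done with a concentration
theorem for self-normalized vector martingales. The second is that \emph{all $n$
recommendations of a round are fixed before any of them is rated}, while the
usual potential argument expects an update after every observation.

We handle both by following a single number per rating, its \emph{leverage}
$\ell\in[0,1]$. Specifically:
\begin{itemize}
\item A rating with noise $\eps$, whose mean is mispredicted by $m$, changes the
squared estimation error by exactly
\begin{equation}\label{eq:idea}
(1-\ell)\,(2m\eps-m^2)+\ell\,\eps^2 .
\end{equation}
At a suitable scale, $2m\eps-m^2$ has exponential moment at most $1$ \emph{for
every $m$}, and $\eps^2$ has exponential moment at most $3$. By convexity,
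\eqref{eq:idea} has exponential moment at most $1+2\ell$. This observation
replaces the concentration theorem.
\item The squared regret of a round is at most a multiple of the sum of its
leverages. This deals with the simultaneous ratings in a few lines, and saves a
factor $\sqrt n$.
\item The model in~\cite{maniu} is introduced with noise of finite variance,
although the proof there needs more. Taking expectations in \eqref{eq:idea}
shows that variance at most $24\delta$ is enough for confidence $1-\delta$. An
example shows that this is sharp up to a factor $\mathcal O(\ln^2(1/\delta))$.
\end{itemize}

Sec.~\ref{sec:related} compares the argument with earlier ones, and
Sec.~\ref{sec:problem} fixes the model. The algorithm and its guarantees are in
Sec.~\ref{sec:linrel}, followed by conclusions in Sec.~\ref{sec:conclusions}.
Appendix~\ref{app:main} contains the entire proof of the main theorem.

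\section{Related Work}\label{sec:related}

\linrel originates with Auer~\cite{auer}. The version studied here, with its two
confidence sets and its radius, is that of Dani, Hayes and Kakade~\cite{dani},
whose analysis is adapted in~\cite{maniu}. That analysis expands the squared
error with the matrix inversion lemma and discards the negative term
$-(1-\ell)m^2$ of \eqref{eq:idea}. The remaining martingale has a variance that
depends on the error being bounded. This circularity is resolved with escape
events, Freedman's inequality and an induction. Once the negative term is kept,
none of the three is needed.

The standard short proof is that of Abbasi-Yadkori, P\'al and
Szepesv\'ari~\cite{abbasi}; see also \cite[Ch.~19--20]{lattimore}. It uses the
method of mixtures~\cite{pena}. One builds a supermartingale for every vector of
the parameter space, averages them under a Gaussian law, exchanges integral and
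expectation, and evaluates the multivariate integral. The initial error is then
bounded separately. Our proof has no auxiliary family of processes and no
integration over the parameter space, and the initial error is just the starting
value of a scalar recursion. Mixtures do give a smaller confidence radius, but
the theorem prescribes the radius. Martinez-Taboada, Gonzalez and
Ramdas~\cite{martinez} also avoid mixtures and, as we do, compensate their
supermartingale by a sum of leverages. Their one-step bound rests on a
Hilbert-space inequality of Pinelis~\cite{pinelis}; ours rests on convexity of
$e^x$.

The works nearest to ours in technique come from recursive least squares. The
identity behind \eqref{eq:idea} is classical; see Lai and Wei~\cite{laiwei}.
Summed over time, it is the regret identity of online ridge regression, which
Jun and Kim \cite[Lemmas~C.7--C.8]{jun} use to build confidence sets. The
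exponential moment bound for $2m\eps-m^2$ is the idea underlying their argument
and the earlier online-to-confidence-set conversion~\cite{conversion}. Along
that route, a leverage-weighted sum of squared residuals remains, and a
deterministic radius requires a second estimate for it. Chen et al.~\cite{chen}
study the link with online regression further and, in dimension one with random
signs, bound an exponential moment of the self-normalized error. What we add is
to read the increment as a convex combination \emph{before} summing, so that one
estimate covers both terms. We are not aware of an earlier use of this step.

Finally, Lemma~\ref{lem:budget} is the usual elliptical potential
lemma~\cite{laiwei,dani,abbasi}, which we reprove, and our use of optimism is
that of~\cite{dani}. For rounds with many observations, Takemura et
al.~\cite{takemura} obtain near-optimal regret for a closely related algorithm.
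Their rate has the same leading order as our bound for the ellipsoid, so we do
not claim the saving of $\sqrt n$ as a new rate.

\section{Problem Formulation}\label{sec:problem}

We recall the model of~\cite{maniu}. Table~\ref{tab:notation} lists the main
symbols.

\begin{table}[t]
\centering\small
\begin{tabular}{ll|ll}
\hline
$n$, $d$ & users, features & $D$ & $nd$\\
$t$ & index of a round & $k$ & index of a rating\\
$\tb$ & stacked inherent profiles & $\hat\tb_k$ & estimate after $k$ ratings\\
$\x_k$, $\eps_k$ & context and noise of rating $k$ & $Z_k$ & design matrix\\
$\ell_k$ & leverage of rating $k$ & $E_k$ & squared estimation error\\
$\rho_t$ & regret of round $t$ & $\Gamma_T$ & $D\ln(1+nT/d)$\\
\hline
\end{tabular}
\caption{Main symbols.}\label{tab:notation}
\end{table}

\subsection{Recommendations and user interests}

In round $t=1,2,\dots$, each user $i\in[n]$ is shown an item $\vb_i(t)$ from a
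set $\mathcal B\subset\reals^d$ and returns the rating
$\langle\ub_i(t),\vb_i(t)\rangle+\eps$. The noise terms are independent and have
mean zero. The current profile $\ub_i(t)$ is a combination of unknown inherent
profiles $\ub_1^0,\dots,\ub_n^0\in\reals^d$:
\[
\ub_i(t)=\sum_{j=1}^nA_{ij}(t)\,\ub_j^0,\qquad
A(t)=\alpha\sum_{s=0}^t\big((1-\alpha)P\big)^s .
\]
The stochastic influence matrix $P$ and the parameter $\alpha\in[0,1]$ are known.

\subsection{Relationship to linear bandits}

Let $D=nd$ and stack the inherent profiles into $\tb\in\reals^D$. The expected
rating of item $\vb$ by user $i$ is $\tb^\top\x_i(t,\vb)$, where
\[
\x_i(t,\vb)=\big(A_{i1}(t)\vb,\dots,A_{in}(t)\vb\big)\in\reals^D
\]
is a known \emph{context}. The regret is
\[
R(T)=\sum_{t=1}^T\rho_t,\qquad
\rho_t=\max_{\vb_1,\dots,\vb_n\in\mathcal B}\sum_{i=1}^n\tb^\top\x_i(t,\vb_i)
-\sum_{i=1}^n\tb^\top\x_i(t,\vb_i(t)).
\]
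As in~\cite{maniu}, maxima over $\mathcal B$ are taken to be attained.

\subsection{Assumptions}

A bound with explicit constants needs a scale. The statement of
\cite[Thm.~1]{maniu} leaves the scale implicit, so we take it from the proof in
\cite[App.~A]{maniu}, which works in the framework of~\cite{dani}.
\begin{description}
\item[(A1)] \emph{The initialization observes each coordinate of $\tb$ once,
with noise, which gives an estimate $\hat\tb_0$.} This is the convention
of~\cite{maniu} that the initial contexts are the standard basis.
\item[(A2)] \emph{In each round, $\sum_i\|\x_i(t,\vb_i(t))\|_2^2\le n^2$.} This
is the bound behind the trace estimate in~\cite{maniu}. It holds if all items
have norm at most $\sqrt n$, since the rows of $A(t)$ are nonnegative and sum to
at most $1$.
\item[(A3)] \emph{Expected ratings lie in $[-1,1]$,} so that $0\le\rho_t\le2n$.
This is the normalization of~\cite{dani}, on which the truncation of the
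per-round regret in~\cite{maniu} relies.
\item[(A4)] \emph{The noise satisfies $\E\,e^{s\eps}\le e^{2s^2}$ for all
$s\in\reals$.} This covers $|\eps|\le2$, and hence the bounded noise to which
Freedman's inequality is applied in~\cite{dani,maniu}. It also covers Gaussian
noise with standard deviation at most $2$.
\end{description}

\section{\linrel Algorithm}\label{sec:linrel}

\subsection{Algorithm overview}

Number the ratings consecutively, giving user $i$ in round $t$ the index
$k=n(t-1)+i$. Rating $k$ has context $\x_k=\x_i(t,\vb_i(t))$ and value
$r_k=\tb^\top\x_k+\eps_k$. Least squares on the initialization and the first $k$
ratings gives
\begin{equation}\label{eq:ls}
Z_k=I+\sum_{j=1}^k\x_j\x_j^\top,\qquad
\hat\tb_k=Z_k^{-1}\Big(\hat\tb_0+\sum_{j=1}^kr_j\x_j\Big).
\end{equation}
Fix $0<\delta<1$ and let
\[
\beta_t=\max\Big\{128\,D\ln t\,\ln\frac{t^2}{\delta},\
\Big(\frac83\ln\frac{t^2}{\delta}\Big)^2\Big\}.
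\]
At the start of round $t$, with $k=n(t-1)$ ratings in hand, \linrel takes as its
confidence set $\mathcal C_t$ one of
\[
\mathcal C_t^2=\big\{\tb':\|Z_k^{1/2}(\tb'-\hat\tb_k)\|_2\le\sqrt{\beta_t}\big\},
\qquad
\mathcal C_t^1=\big\{\tb':\|Z_k^{1/2}(\tb'-\hat\tb_k)\|_1\le\sqrt{D\beta_t}\big\}.
\]
It maximizes $\sum_i\tilde\tb^\top\x_i(t,\vb_i)$ jointly over
$\tilde\tb\in\mathcal C_t$ and $\vb_1,\dots,\vb_n\in\mathcal B$, breaking ties by
a fixed measurable rule, and recommends the maximizing items.

\subsection{Regret}

\begin{theorem}\label{th:main}
Assume (A1)--(A4) and let $0<\delta<1$. Put $\kappa=1$ if
$\mathcal C_t=\mathcal C_t^2$, and $\kappa=nd$ if $\mathcal C_t=\mathcal C_t^1$.
With probability at least $1-\delta$, for all $T\ge2$,
\begin{equation}\label{eq:main}
R(T)\le n\sqrt{5\,\kappa\,d\,\beta_T\,T\ln\Big(1+\frac ndT\Big)} .
\end{equation}
If $\delta\le2/3$, then \eqref{eq:main} also holds for $T=1$.
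\end{theorem}
Appendix~\ref{app:main} gives the proof.

Replacing $5$ by $8n$ in \eqref{eq:main} gives exactly the two bounds of
\cite[Thm.~1]{maniu}:
\begin{equation}\label{eq:original}
n\sqrt{8nd\beta_TT\ln\big(1+\tfrac ndT\big)}\ \text{ for }\mathcal C_t^2,
\qquad
n^2d\sqrt{8\beta_TT\ln\big(1+\tfrac ndT\big)}\ \text{ for }\mathcal C_t^1 .
\end{equation}
Thm.~\ref{th:main} therefore implies both, apart from the single horizon $T=1$
when $\delta>2/3$. Some such exception is unavoidable: $\beta_1\to0$ as
$\delta\to1$, and \eqref{eq:original} can then fail at $T=1$ with probability one
(Appendix~\ref{app:examples}).

\subsection{Noise with finite variance}

The same recursion shows how much remains true without (A4).

\begin{theorem}\label{th:variance}
Assume (A1)--(A3), and let the noise have variance at most $\sigma^2$. Then
\eqref{eq:main} holds for all $T\ge2$ with probability at least $1-\sigma^2/24$.
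In particular, Thm.~\ref{th:main} holds with (A4) replaced by
$\sigma^2\le24\delta$.
\end{theorem}
Appendix~\ref{app:variance} gives the proof. Unit variance, for instance, is
enough for $\delta=0.05$. For small $\delta$, on the other hand,
\eqref{eq:original} can fail with probability $2\delta$ under i.i.d.\ noise of
variance $36\,\delta\ln^2(1/\delta)$ (Appendix~\ref{app:examples}). A statement
for all $\delta$ thus needs a tail condition such as (A4).

\section{Conclusions}\label{sec:conclusions}

The regret bound for \linrel under social influence follows from charging both
the estimation error and the regret to the sum of the leverages. No
concentration theorem for martingales is required. The network enters only
through (A2) and (A3), so the proof applies to any known linear dynamics of the
profiles that respects these two bounds.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

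Define
\[
\ell_k=\x_k^\top Z_k^{-1}\x_k,\qquad
\eb_k=\hat\tb_k-\tb,\qquad
E_k=\eb_k^\top Z_k\eb_k,\qquad
\Gamma_T=D\ln\Big(1+\frac ndT\Big).
\]
Note that the matrix in the leverage $\ell_k$ already includes $\x_k$. There are
three steps: the leverages have a small sum, they control the error, and they
control the regret.

\begin{lemma}\label{lem:budget}
We have $0\le\ell_k<1$ and $\sum_{k\le nT}\ell_k\le\Gamma_T$.
\end{lemma}
\begin{proof}
Clearly $\ell_k\ge0$. Taking determinants in
$Z_k^{-1}Z_{k-1}=I-Z_k^{-1}\x_k\x_k^\top$ gives
$0<\det Z_{k-1}/\det Z_k=1-\ell_k\le e^{-\ell_k}$. Multiply over $k$, apply the
AM--GM inequality to the eigenvalues, and use (A2):
\[
\exp\sum_{k\le nT}\ell_k\le\det Z_{nT}\le\Big(\frac{\trace Z_{nT}}{D}\Big)^D
\le\Big(1+\frac{n^2T}{D}\Big)^D=e^{\Gamma_T}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:confidence}
With probability at least $1-\delta$, $E_{n(t-1)}\le\beta_t$ for all $t>n$.
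\end{lemma}
\begin{proof}
Let $m_k=\x_k^\top\eb_{k-1}$. By \eqref{eq:ls},
$Z_k\eb_k=Z_{k-1}\eb_{k-1}+\eps_k\x_k=Z_k\eb_{k-1}+(\eps_k-m_k)\x_k$. Expanding
$E_k=(Z_k\eb_k)^\top Z_k^{-1}(Z_k\eb_k)$ gives
\begin{align}
E_k&=(E_{k-1}+m_k^2)+2m_k(\eps_k-m_k)+\ell_k(\eps_k-m_k)^2\nonumber\\
&=E_{k-1}+(1-\ell_k)\,(2m_k\eps_k-m_k^2)+\ell_k\,\eps_k^2 .\label{eq:step}
\end{align}
By (A4), for every real $m$,
\[
\E\,e^{(2m\eps-m^2)/16}\le e^{m^2/32-m^2/16}\le1,
\qquad
\E\,e^{\eps^2/16}\le1+\int_1^\infty2y^{-2}\,dy=3 .
\]
The second bound integrates the tail $\Pr(|\eps|>a)\le2e^{-a^2/8}$, which is
Markov's inequality with $s=\pm a/4$ in (A4).

Let $\mathcal F_{k-1}$ be generated by $\hat\tb_0$ and
$\eps_1,\dots,\eps_{k-1}$. It determines $\x_k$, $\ell_k$ and $m_k$, and is
independent of $\eps_k$. So \eqref{eq:step} and convexity of the exponential give
\[
\E\big[e^{(E_k-E_{k-1})/16}\,\big|\,\mathcal F_{k-1}\big]
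\le(1-\ell_k)\cdot1+\ell_k\cdot3\le e^{2\ell_k}.
\]
By (A1), $E_0$ is a sum of $D$ independent squared noise terms. Iterating,
\[
\E\exp\Big(\frac{E_k}{16}-2\sum_{j\le k}\ell_j\Big)\le\E\,e^{E_0/16}\le3^D .
\]
Now let $t>n$ and $k=n(t-1)$. Then $3\le t^2$ and
$\sum_{j\le k}\ell_j\le\Gamma_{t-1}\le2D\ln t$, so $\E\,e^{E_k/16}\le t^{6D}$.
Also $\beta_t/16\ge5D\ln(t^2/\delta)$, because $8\ln2>5$. By Markov's inequality,
\[
\Pr(E_k>\beta_t)\le t^{6D}(\delta/t^2)^{5D}\le\delta/t^4 ,
\]
and the sum of these bounds over $t\ge2$ is less than $\delta$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\Lambda_t$ be the sum of the $n$ leverages of round $t$. If
$E_{n(t-1)}\le\beta_t$, then $\rho_t^2\le4n(\kappa\beta_t+n)\Lambda_t$.
\end{lemma}
\begin{proof}
Let $\tilde\tb\in\mathcal C_t$ be the vector chosen by \linrel and let
$\gb=\tilde\tb-\tb$. Since $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt D\,\|\cdot\|_2$,
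for either confidence set we have $\tb\in\mathcal C_t$ and
$\gb^\top Z_{n(t-1)}\gb\le4\kappa\beta_t$. Let $k$ range over round $t$, and put
$q=\sum_k(\gb^\top\x_k)^2$.

As $\tb\in\mathcal C_t$, the optimistic value $\sum_k\tilde\tb^\top\x_k$ is at
least the best expected reward. Hence $0\le\rho_t\le\sum_k\gb^\top\x_k$, and so
$\rho_t^2\le nq$. By the Cauchy--Schwarz inequality,
\[
(\gb^\top\x_k)^2\le\ell_k\,\gb^\top Z_k\gb\le\ell_k\,(4\kappa\beta_t+q).
\]
Summing over $k$ gives $(1-\Lambda_t)q\le4\kappa\beta_t\Lambda_t$. Therefore
$(1-\Lambda_t)\rho_t^2\le4n\kappa\beta_t\Lambda_t$, trivially so if
$\Lambda_t>1$. Add to this $\Lambda_t\rho_t^2\le4n^2\Lambda_t$, which holds by
(A3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Work on the event of Lemma~\ref{lem:confidence} and let $T\ge2$. Then
$\beta_T\ge8n$, and Bernoulli's inequality gives $\Gamma_T\ge n\ln(1+nT)\ge n$.
Use $\rho_t\le2n$ for $t\le n$, and Lemmas~\ref{lem:round} and~\ref{lem:budget}
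for the remaining rounds. Since $\beta_t$ is nondecreasing,
\[
\frac{R(T)^2}{T}\le\sum_{t=1}^T\rho_t^2
\le4n^3+4n(\kappa\beta_T+n)\Gamma_T
\le n(4\kappa\beta_T+8n)\Gamma_T
\le5n\kappa\beta_T\Gamma_T .
\]
This is \eqref{eq:main}. If $\delta\le2/3$, then $\beta_1>1.16$ and
$\Gamma_1\ge n\ln2$, so $R(1)^2\le4n^2\le5n\kappa\beta_1\Gamma_1$ as well.
\end{proof}

\noindent\textbf{Other normalizations.} The initialization is used only through
$Z_0=I$ and $\E\,e^{E_0/16}\le3^D$. The proof thus also covers ridge regression,
that is, $\hat\tb_0=0$ with $\|\tb\|_2^2\le nd$. If expected ratings lie in
$[-B,B]$, the term $8n$ in the last display becomes $8nB^2$. Since
$\beta_T\ge122\,nd$ for $T\ge2$, the bounds \eqref{eq:original} then still hold
for these $T$ whenever $B^2\le60\,nd$.

\section{Proof of Theorem~\ref{th:variance}}\label{app:variance}

Only Lemma~\ref{lem:confidence} used (A4), so it suffices to show that its event
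fails with probability at most $\sigma^2/24$. By \eqref{eq:step},
$0\le E_k\le E_{k-1}+\eps_k^2$, so $E_k$ is integrable, and
$E_k-\sigma^2\sum_{j\le k}\ell_j$ is a supermartingale. Stop it at the first $k$
with $E_k>y$, or at $nT$ if that comes earlier. Lemma~\ref{lem:budget} and
$\E\,E_0\le\sigma^2D$ give
\[
\Pr\Big(\max_{k\le nT}E_k>y\Big)\le\frac{\sigma^2(D+\Gamma_T)}{y}.
\]
Let $s=\ln(n+1)\ge\ln2$ and $t_j=(n+1)^{2^j}$ for $j\ge0$. The blocks
$t_j\le t<t_{j+1}$ cover all $t>n$. On block $j$ we have
$\beta_t\ge256\,D\,4^js^2$, while $\Gamma_{t_{j+1}}\le D(1+2^{j+1})s$. The
failure probability is therefore at most
\[
\sigma^2\sum_{j\ge0}\frac{1+(1+2^{j+1})s}{256\cdot4^js^2}
=\sigma^2\,\frac{1+4s}{192\,s^2}\le\frac{\sigma^2}{24}.
\]
This proves the theorem.\qed

\section{Two Counterexamples}\label{app:examples}

In both examples $n=1$ and $\alpha=1$, so contexts are items. Both satisfy
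(A1)--(A3) and apply to either confidence set.

\medskip
\noindent\textbf{The first round.} Let $d=2$ and $\tb=(1,0)$, let $\mathcal B$ be
the unit ball, and let the noise be a uniform random sign, so that (A4) holds.
Then $\hat\tb_0$ is $(2,\pm1)$ or $(0,\pm1)$. As $\delta\to1$, the set
$\mathcal C_1$ shrinks to $\hat\tb_0$. The first recommendation tends to
$\hat\tb_0/\|\hat\tb_0\|_2$, whose expected rating is at most $2/\sqrt5<0.9$.
Hence $R(1)>0.1$ surely for $\delta$ close to $1$, while the bounds
\eqref{eq:original} at $T=1$ tend to $0$.

\medskip
\noindent\textbf{Finite variance alone.} Let $d=1$, $\tb=1$,
$\mathcal B=\{0,1\}$ and $L=\ln(1/\delta)$, with $\delta$ small. Let the noise
take each of the values $\pm3L$ with probability $2\delta$, and be $0$ otherwise.
Its variance is $36\,\delta L^2$. For $T=\lceil L^3\rceil$ we have
$\sqrt{\beta_T}=(8/3+o(1))L$ as $\delta\to0$, so $1-3L+\sqrt{\beta_t}<0$ for all
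$t\le T$. With probability $2\delta$ the initial estimate is $1-3L$. In that case
\linrel recommends item $0$, which leaves the estimate and the design matrix
unchanged, and it does so in every round up to $T$. Thus $R(T)=T$, while the
bounds \eqref{eq:original} are $\mathcal O(L\sqrt{T\ln T})=o(T)$.

\end{document}
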